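# Bounding the Likelihood Ratio and the Bias of AIC in Algebraic Models by Dimension and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt and Makalic showed that if $q$ independent regular models with $k$ parameters all contain the truth, then the best of them requires an AIC penalty of twice the expected maximum of $q$ chi-squared variates. This paper shows that curved and singular models obey a bound of the same kind, with algebraic degree in the role of $q$. The main result concerns regression with normal or sub-Gaussian noise of known scale, in which the candidate means lie in an algebraic set of dimension $k$ and degree $q$. At positive arguments, the moment generating function of the likelihood ratio statistic is at most $q$ times that of a $\chi^2_k$ variate. This holds for every sample size and every true mean, and the factor $q$ cannot be reduced. For a correctly specified semialgebraic submodel of a regular family, under standard conditions on the maximum likelihood estimator, we deduce a bound on the asymptotic bias in which $q$ is the multiplicity of the model at the truth. The resulting bound on the excess over $2k$ is sharp as $q\to\infty$, uniformly in $k$. We also obtain a selection criterion for algebraic regression models, and a bound on the Gaussian measure of a tube around a real algebraic set that depends only on its degree and codimension.

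## 1 Introduction

The Akaike Information Criterion (AIC) [1] adds $2k$ to twice the minimised negative log-likelihood of a model with $k$ parameters. Schmidt and Makalic [2] examined this correction when $q$ models of the same dimension compete. If all of them contain the truth and their likelihood ratios are independent, the asymptotic bias for the winner is $2\alpha(k,q)$, where $\alpha(k,q)$ is the expected maximum of $q$ independent $\chi^2_k$ variates. The excess is caused by many models meeting at the truth, so it persists at large sample sizes. They also proposed $2\alpha(k,q)$ as an upper bound for dependent models. For regular models this follows from the Gaussian correlation inequality [3], and related finite-sample bounds for lists of linear models appear in [4].

The same difficulty arises inside a single model. Reduced-rank regression, factor analysis, latent class models and tensor decompositions all have singular points, at which the likelihood is in effect maximised over a continuum of non-nested alternatives. There is then no list whose members could be counted. It is known that AIC fails at such points, and that the limiting likelihood ratio is determined by a tangent cone [5, 6]. Corrections have been obtained by analysing the geometry of particular models [7].

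General bounds can be extracted from estimates for tubes around real algebraic sets [8, 9] or from their covering numbers [10]. These estimates contain factors that grow with the ambient dimension, which in regression is the sample size, and they do not reduce to Akaike's correction for a linear model. Tube bounds that are linear in the degree are known for complex varieties in complex space [11].

This paper shows that *the degree of a real algebraic model can replace the number of competing models*. Theorem 1 gives, for every model of dimension $k$ and degree $q$, exactly the exponential moment bound that one would obtain by summing over $q$ linear models. It makes no assumption about smoothness, curvature, identifiability or the size of the parameters. Theorem 2 converts this into a bound on the asymptotic bias at a singular point of a correctly specified model. Section 4.1 shows that, in the setting of Theorem 2, the independent models of [2] have the largest possible excess bias, up to a factor that tends to one as $q\to\infty$.

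The proof replaces the maximum of the likelihood over the real model by an integral over its complex points. For a linear model this is the Gaussian mixture argument of [12]. The integral is controlled by a variant of Huisken's monotonicity formula [13], of which Kähler versions appear in [14]. The additional observation needed here is that, on a complex variety, monotonicity survives when the real and imaginary parts are given different variances.

## 2 Algebraic Models and Akaike's Criterion

### 2.1 Dimension, Degree and Multiplicity

An algebraic set $V\subset\mathbb C^N$ is the common zero set of a collection of polynomials. If $V$ is irreducible of dimension $k$, its *degree* is the number of points in which it meets a generic affine subspace of codimension $k$. The degree of a general algebraic set is the sum of the degrees of its irreducible components.

For integers $k,q\ge1$, we say that a non-empty set $M\subset\mathbb R^N$ is *of type $(k,q)$* if it is contained in an algebraic set $V\subset\mathbb C^N$ of dimension at most $k$ and degree at most $q$. Only containment is required, so inequality constraints are allowed. Two properties will be used.

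**Property 1.** The type of a set is preserved by closure and by invertible affine maps. A union of sets of types $(k,q_1),\dots,(k,q_m)$ is of type $(k,\sum_j q_j)$. In particular, a list of $q$ linear models of dimension $k$ is of type $(k,q)$.

The *multiplicity* of $V$ at a point is the local version of the degree. It counts the intersection points that converge to the given point when the generic subspace is moved to pass through it. It is at most the degree, and equals one at a smooth point.

**Property 2.** Let $M$ be semialgebraic and let $\theta_*\in M$. Suppose that $M$ lies in an algebraic set of pure dimension $k$ with multiplicity $q$ at $\theta_*$. Then the sets $M_n=\sqrt n\,(M-\theta_*)$ converge to a closed cone $C$ of type $(k,q)$.

Convergence means that every point of $C$ is a limit of points $h_n\in M_n$, and that every subsequential limit of such points lies in $C$. This is the Chernoff regularity of semialgebraic sets [5]. The cone $C$ lies in the complex tangent cone, which is an algebraic set of dimension $k$ and degree at most $q$ [15, Chapter 2].

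**Example: Polynomial Parameterisations.** Let $M=f(\mathbb R^p)$, where the coordinates of $f$ are polynomials of degree at most $D$ and the Jacobian of $f$ has maximal rank $k\geq 1$. Then $M$ is of type $(k,D^k)$. To see this, let $V$ be the Zariski closure of $f(\mathbb C^p)$, which is irreducible of dimension $k$. A generic subspace of codimension $k$ meets $V$ in $\deg V$ points, all in $f(\mathbb C^p)$. Its preimage therefore has at least $\deg V$ irreducible components. The preimage is defined by $k$ equations of degree at most $D$, so by Bézout's inequality [16] it has at most $D^k$ components.

### 2.2 Model Fitting and Bias

Let $y$ be generated by $p(\cdot|\theta_*)$, and let $\hat\theta$ maximise the likelihood over a model $M$. As in [2], write $d(\theta_*,\theta)=2\mathrm E_{\theta_*}[\log 1/p(y|\theta)]$, and put

$$
a=2\log\frac{p(y|\hat\theta)}{p(y|\theta_*)},\qquad b=d(\theta_*,\hat\theta)-d(\theta_*,\theta_*).
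$$

The bias that an AIC penalty is meant to cancel is

$$
B=\mathrm E\big[d(\theta_*,\hat\theta)\big]-2\mathrm E\big[\log 1/p(y|\hat\theta)\big]=\mathrm E[a+b]. \tag{1}
$$

For a non-empty set $M\subset\mathbb R^N$ and a vector $\varepsilon\in\mathbb R^N$, define

$$
a_M(\varepsilon)=\sup_{h\in M}\{2\varepsilon'h-\|h\|^2\}=\|\varepsilon\|^2-\operatorname{dist}(\varepsilon,M)^2. \tag{2}
$$

In the regression problem

$$
y=\theta_*+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,I_n), \tag{3}
$$

a model is a set $M\subset\mathbb R^n$ of mean vectors. We then have $a=a_{M-\theta_*}(\varepsilon)$ and $b=\|\hat\theta-\theta_*\|^2$. Any other known noise variance is reduced to one by rescaling.

### 2.3 The Chi-Squared Benchmark

For $x\ge k$, let $I_k(x)=\tfrac12\{x-k-k\log(x/k)\}$. This function is convex and increasing, with $I_k(k)=0$. For real $q\ge1$, define $\bar\alpha(k,q)\ge k$ by

$$
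I_k(\bar\alpha(k,q))=\log q .
$$

This is the usual Chernoff upper bound for $\alpha(k,q)$. The inequalities $\log(1+x)\ge x-x^2/2$ and $1+2x+2x^2\le e^{2x}$, valid for $x\ge0$, give

$$
k+2\sqrt{k\log q}\ \le\ \bar\alpha(k,q)\ \le\ k+2\sqrt{k\log q}+2\log q. \tag{4}
$$

The definition can also be written as

$$
q(1-t)^{-k/2}=e^{t\bar\alpha(k,q)/2}\qquad\text{at } t=1-k/\bar\alpha(k,q). \tag{5}
$$

## 3 The Bias in AIC for Algebraic Models

### 3.1 The Likelihood Ratio at Any Sample Size

Assume the following.

1. The set $M\subset\mathbb R^N$ is of type $(k,q)$.
2. The random vector $\varepsilon$ satisfies $\mathrm E[e^{h'\varepsilon}]\le e^{\|h\|^2/2}$ for all $h\in\mathbb R^N$.

Standard normal noise satisfies the second condition. Its coordinates need not be independent in general.

**Theorem 1:** *Under conditions 1 and 2, for every $0<t<1$,*

$$
\mathrm E\big[e^{t\,a_M(\varepsilon)/2}\big]\le q\,(1-t)^{-k/2}. \tag{6}
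$$

*Consequently, for every $0<\delta<1$,*

$$
\mathrm E[a_M(\varepsilon)]\le\bar\alpha(k,q),\qquad \mathrm P\{a_M(\varepsilon)\ge\bar\alpha(k,q/\delta)\}\le\delta. \tag{7}
$$

The proof uses two classical facts, due to Lelong and Stoll [15, Chapter 3]. Let $V\subset\mathbb C^N$ be irreducible, of dimension $k\ge1$ and degree $q$, and let $\nu$ be the $2k$-dimensional volume measure on its smooth part. For a smooth real function $g$ on $\mathbb C^N$, let $\nabla_Vg$ be the projection of the Euclidean gradient onto the tangent space of $V$. Let $\Delta_Vg$ be the trace of the Euclidean Hessian on that space.

*Volume growth.* For every $z_0\in\mathbb C^N$ and $\rho>0$,

$$
\nu\{z:\|z-z_0\|<\rho\}\le q\,\pi^k\rho^{2k}/k!\,. \tag{8}
$$

If $z_0\in V$, the same volume is at least $\pi^k\rho^{2k}/k!$.

*Green's identity.* If $f$ and $g$ are smooth on $\mathbb C^N$ and one of them has compact support, then

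$$
\int f\,\Delta_Vg\,d\nu=\int g\,\Delta_Vf\,d\nu. \tag{9}
$$

The singular points contribute no boundary term, because integration over $V$ is a closed current. Identity (9) is this fact applied to the form $(f\,d^cg-g\,d^cf)\wedge\omega^{k-1}$, where $\omega$ is the standard Kähler form.

Write $z=u+iv$ with $u,v\in\mathbb R^N$. For $r,s>0$, put

$$
w_{r,s}(z)=\frac{1}{(2\pi)^k(rs)^{k/2}}\exp\left(-\frac{\|u\|^2}{2r}-\frac{\|v\|^2}{2s}\right).
$$

**Lemma 1:** *Let $V$ be as above.*

*(i) For all $r,s>0$, we have $\int w_{r,s}\,d\nu\le q$.*

*(ii) If $0\in V$, then $\int e^{h'u}\,w_{r,r}\,d\nu\ge1$ for all $r>0$ and $h\in\mathbb R^N$.*

Part (ii) is a form of the known mean value inequality for minimal submanifolds; compare [17]. It is part (i) with $r\ne s$ that gives the exponent $k/2$ in (6), although $V$ has real dimension $2k$.

**Proof:** Fix $h\in\mathbb R^N$ and put $f=e^{h'u}$. We first show that

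$$
\tau\mapsto\int f\,w_{r+\tau,s+\tau}\,d\nu\quad\text{is non-decreasing.} \tag{10}
$$

The tangent space at a smooth point of $V$ is a complex subspace. It therefore has a real orthonormal basis of the form $e_1,ie_1,\dots,e_k,ie_k$. The Hessian of $\|u\|^2/2$ takes the value $\|\operatorname{Re}e_j\|^2$ on $e_j$ and the value $\|\operatorname{Im}e_j\|^2$ on $ie_j$, and these sum to one. The same applies to $\|v\|^2/2$. Hence

$$
\Delta_V(\|u\|^2/2)=\Delta_V(\|v\|^2/2)=k .
$$

Let $\varphi=\|u\|^2/(2r)+\|v\|^2/(2s)$ and $w=w_{r,s}$. Then $\Delta_V\varphi=k/r+k/s$, and

$$
\begin{aligned}
\left(\frac{\partial}{\partial r}+\frac{\partial}{\partial s}\right)w
&=\frac12\left(\frac{\|u\|^2}{r^2}+\frac{\|v\|^2}{s^2}-\frac kr-\frac ks\right)w\\
&=\tfrac12\big(\|\nabla\varphi\|^2-\Delta_V\varphi\big)w\\
&\ge\tfrac12\big(\|\nabla_V\varphi\|^2-\Delta_V\varphi\big)w=\tfrac12\Delta_Vw .
\end{aligned}
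$$

The function $w$ and its derivatives have Gaussian decay, while $\nu$ has polynomial growth by (8). We may therefore differentiate under the integral. We may also apply (9) to $f$ and $w$, by multiplying $w$ by a smooth cutoff $\chi(z/R)$ and letting $R\to\infty$. The derivative of (10) at $\tau=0$ is thus at least

$$
\tfrac12\int f\,\Delta_Vw\,d\nu=\tfrac12\int w\,\Delta_Vf\,d\nu=\tfrac12\int wf\,\|\nabla_V(h'u)\|^2\,d\nu\ \ge 0 .
$$

As $r$ and $s$ are arbitrary, (10) follows.

Next, let $\Theta(\rho)=\nu\{\|z\|<\rho\}\big/(\pi^k\rho^{2k}/k!)$. Integrating over level sets gives

$$
\int w_{r,r}\,d\nu=\int_0^\infty\Theta(\sqrt{2rx})\,\frac{x^ke^{-x}}{k!}\,dx. \tag{11}
$$

By the volume growth bounds, this is at most $q$, and it is at least one if $0\in V$.

For (i), let $m=\max(r,s)$. By (10) with $h=0$,

$$
\int w_{r,s}\,d\nu\le\int w_{r+\tau,s+\tau}\,d\nu\le\left(\frac{m+\tau}{\sqrt{(r+\tau)(s+\tau)}}\right)^{k}\int w_{m+\tau,m+\tau}\,d\nu .
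$$

The last integral is at most $q$, and the factor in front of it tends to one as $\tau\to\infty$.

For (ii), take $0<\tau<r$. By (10), (11) and $e^x\ge1+x$,

$$
\int f\,w_{r,r}\,d\nu\ge\int f\,w_{\tau,\tau}\,d\nu\ge1-\|h\|\int\|z\|\,w_{\tau,\tau}\,d\nu .
$$

Since $xe^{-x^2/4}\le1$, we have $\|z\|\,w_{\tau,\tau}\le2^k\sqrt\tau\,w_{2\tau,2\tau}$. The last integral is therefore at most $2^kq\sqrt\tau$, and we let $\tau\to0$. □

**Proof of Theorem 1:** Split $M$ among the irreducible components of an algebraic set that contains it, and bound the maximum of the resulting exponentials by their sum. Degrees add, and the right side of (6) increases with $k$, so it suffices to treat one component. A component that is a single real point $h$ contributes at most $\exp\{-t(1-t)\|h\|^2/2\}\le1$. We may therefore assume that $M\subset V$, with $V$ irreducible of dimension $k\ge1$ and degree $q$.

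Fix $\varepsilon$ and a point $\theta\in M$. Apply Lemma 1(ii) to the translate $V-\theta$, with $r=1/t$ and $h=t(\varepsilon-\theta)$. This gives

$$
1\le\left(\frac t{2\pi}\right)^k\int\exp\left\{t(\varepsilon-\theta)'(u-\theta)-\frac t2\|z-\theta\|^2\right\}d\nu(z).
$$

Because $\theta$ is real, the exponent equals

$$
t\,\varepsilon'u-\frac t2\|z\|^2-\frac t2\big(2\varepsilon'\theta-\|\theta\|^2\big).
$$

Move the last term to the left and take the supremum over $\theta\in M$, to obtain

$$
e^{t\,a_M(\varepsilon)/2}\le\left(\frac t{2\pi}\right)^k\int\exp\left\{t\,\varepsilon'u-\frac t2\|z\|^2\right\}d\nu(z). \tag{12}
$$

Now take expectations. By Tonelli's theorem and condition 2,

$$
\begin{aligned}
\mathrm E\big[e^{t\,a_M(\varepsilon)/2}\big]
&\le\left(\frac t{2\pi}\right)^k\int\exp\left\{-\frac{t(1-t)}2\|u\|^2-\frac t2\|v\|^2\right\}d\nu\\
&=(1-t)^{-k/2}\int w_{r,s}\,d\nu,
\end{aligned}
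$$

where $r=1/\{t(1-t)\}$ and $s=1/t$. Lemma 1(i) gives (6).

Jensen's inequality yields $\mathrm E[a_M]\le\{2\log q-k\log(1-t)\}/t$. For $q>1$ choose $t$ as in (5), and for $q=1$ let $t\to0$. This proves the first part of (7). The second follows from Markov's inequality and (5), with $q/\delta$ in place of $q$. □

### 3.2 The Asymptotic Bias at a Singular Point

Now let $p(y|\theta)$ describe $n$ observations, with $\theta$ in an open subset of $\mathbb R^N$ and $N$ fixed. Let $\hat\theta$ maximise the likelihood over a submodel $M$, which may itself be the union of a list of models. Assume the following.

3. The set $M$ is semialgebraic and contains $\theta_*$. It lies in an algebraic set of pure dimension $k\ge1$ with multiplicity $q$ at $\theta_*$.
4. The ambient family is regular. That is, there are a positive definite matrix $J$ and random vectors $\varepsilon_n$, converging in distribution to $\mathrm N(0,I_N)$, such that for $\theta=\theta_*+(nJ)^{-1/2}h$,
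$$
2\log\frac{p(y|\theta)}{p(y|\theta_*)}=2\varepsilon_n'h-\|h\|^2+o_P(1),\qquad d(\theta_*,\theta)-d(\theta_*,\theta_*)=\|h\|^2+o(1),
$$
uniformly over bounded sets of $h$.
5. The sequence $\sqrt n(\hat\theta-\theta_*)$ is bounded in probability, and the variates $a$ and $b$ are uniformly integrable over $n$.

No regularity is asked of $M$ itself. For repeated observations of a normal vector with known covariance and a closed model $M$ for its mean, conditions 4 and 5 hold automatically, since $0\le a\le\|\varepsilon_n\|^2$ and $b\le4\|\varepsilon_n\|^2$.

**Theorem 2:** *Under conditions 3–5, the bias (1) converges as $n\to\infty$, and*

$$
\lim_{n\to\infty}B\ \le\ 2\bar\alpha(k,q)\ \le\ 2k+4\sqrt{k\log q}+4\log q. \tag{13}
$$

**Proof:** By Properties 1 and 2, the sets $M_n=(nJ)^{1/2}(M-\theta_*)$ converge to a closed cone $C$ of type $(k,q)$. Put $\hat h_n=(nJ)^{1/2}(\hat\theta-\theta_*)$. The pairs $(\varepsilon_n,\hat h_n)$ are tight. Let $(\varepsilon,\hat h)$ be any subsequential limit in distribution.

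For each $R$, the largest distance from $C$ of a point of $M_n$ with norm at most $R$ tends to zero. Hence $\hat h\in C$ almost surely. Given $h\in C$, choose $h_n\in M_n$ with $h_n\to h$. Comparing the likelihoods at $\hat h_n$ and $h_n$, and using condition 4, shows that

$$
2\varepsilon'\hat h-\|\hat h\|^2\ge2\varepsilon'h-\|h\|^2\quad\text{almost surely.}
$$

Applying this to a countable dense subset of $C$ shows that $\hat h$ attains $a_C(\varepsilon)$. Optimality along the ray through $\hat h$ gives $\varepsilon'\hat h=\|\hat h\|^2$, so that $a_C(\varepsilon)=\|\hat h\|^2$.

By condition 4, both $a$ and $b$ therefore converge in distribution to $a_C(\varepsilon)$. This limit does not depend on the subsequence. Uniform integrability gives $B\to2\mathrm E[a_C(\varepsilon)]$, and (13) follows from (7) and (4). □

## 4 Discussion and Impact

At a smooth point $q=1$, and (13) is Akaike's correction $2k$. At a singular point, the asymptotic bias can exceed $2k$ by a fixed proportion only if the multiplicity is exponentially large in $k$. The tangent cone need not be identified, as its dimension and degree suffice. If the location of the truth is unknown, the degree of the model bounds all of its multiplicities.

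For a model parameterised by polynomials of degree $D$, we have $\bar\alpha(k,D^k)=\kappa(D)\,k$, where $\kappa(D)\ge1$ solves $\kappa-1-\log\kappa=2\log D$. Each parameter therefore counts for at most $\kappa(D)$ regular parameters. Table 1 gives some values.

**Table 1.** The factor $\kappa(D)$, rounded upwards

| $D$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\kappa(D)$ | 1 | 3.70 | 4.76 | 5.48 | 6.02 | 7.64 |

Theorem 1 also gives likelihood ratio confidence regions that are valid at every sample size. In the regression problem (3), if $\theta_*\in M$ and $M$ is of type $(k,q)$, then

$$
\{\theta\in M:\ \|y-\theta\|^2-\operatorname{dist}(y,M)^2\le\bar\alpha(k,q/\delta)\}
$$

contains $\theta_*$ with probability at least $1-\delta$. The coverage is uniform over singular points and their neighbourhoods.

### 4.1 Sharpness of the Bounds

Let $M$ be a union of $q$ mutually orthogonal subspaces of dimension $k$, and let the noise be normal. Then $a_M$ is the maximum of independent $\chi^2_k$ variates $z_1,\dots,z_q$. Exponential tilting of $z_1$ gives

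$$
\mathrm E\big[e^{t\,a_M/2}\big]=q(1-t)^{-k/2}\;\mathrm P\{z_1/(1-t)\ge z_j\text{ for all }j\ge2\}.
$$

The probability tends to one as $t\to1$. Thus the factor $q$ in (6) is optimal for every $k$ and $q$.

The same model has multiplicity $q$ at the origin, where its bias is $2\alpha(k,q)$. The largest asymptotic bias possible under conditions 3–5 therefore lies between $2\alpha(k,q)$ and $2\bar\alpha(k,q)$. These agree to first order even after Akaike's term is subtracted.

**Proposition 1:** *As $q\to\infty$, uniformly in $k\ge1$,*

$$
\frac{\alpha(k,q)-k}{\bar\alpha(k,q)-k}\to1 .
$$

**Proof:** The ratio is at most one by (7). Let $q\ge2$ and $G=\bar\alpha(k,q)-k$, so that $G\ge\sqrt k$ by (4). Stirling's bound $\Gamma(x)\le\sqrt{2\pi}\,x^{x-1/2}e^{-x+1/(12x)}$ shows that the $\chi^2_k$ density at $x\ge k$ is at least $\sqrt k\,e^{-I_k(x)}/(5x)$.

Fix $0<\delta<1/2$. By convexity, $I_k\le(1-\delta)\log q$ on the interval from $k+(1-2\delta)G$ to $k+(1-\delta)G$. Hence

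$$
\mathrm P\{z_1>k+(1-2\delta)G\}\ge\frac{\delta G\sqrt k}{5(k+G)}\,q^{\delta-1}\ge\frac{\delta\,q^{\delta-1}}{10}.
$$

Let $Z=\max_jz_j$ and $\eta=\exp(-\delta q^\delta/10)$. Then $\mathrm P\{Z\le k+(1-2\delta)G\}\le\eta$. By the Cauchy–Schwarz inequality,

$$
\mathrm E[(k-Z)_+]\le\mathrm E\big[|k-z_1|\,1\{Z<k\}\big]\le\sqrt{2k\eta}\le G\sqrt{2\eta}.
$$

The ratio is therefore at least $(1-2\delta)(1-\eta)-\sqrt{2\eta}$, which does not involve $k$. Let $q\to\infty$ and then $\delta\to0$. □

These are worst-case statements. A particular model may have a much smaller bias.

### 4.2 The Bias in Finite Samples

The identity $a=b$, which holds in the limit in Theorem 2, can fail at a finite sample size. A bound is still available, and it allows the model to be misspecified.

**Corollary 1:** *In the regression problem (3), let $M$ be closed and of type $(k,q)$. Put $\rho=\operatorname{dist}(\theta_*,M)$ and $\bar\alpha=\bar\alpha(k,q)$. Then*

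$$
B\le4\bar\alpha+2\rho\sqrt{\bar\alpha},\qquad \mathrm E\|\hat\theta-\theta_*\|^2\le\rho^2+B .
$$

**Proof:** Let $R=\mathrm E\|\hat\theta-\theta_*\|^2$, which is finite because $\|\hat\theta-\theta_*\|\le2\|\varepsilon\|+\rho$. By (1), $B=2\mathrm E[\varepsilon'(\hat\theta-\theta_*)]$. Comparing the fit of $\hat\theta$ with that of a point of $M$ nearest to $\theta_*$ gives $R\le\rho^2+B$.

For each $c>0$, the set $c(M-\theta_*)$ is of type $(k,q)$, so (7) gives $cB-c^2R\le\bar\alpha$. If $B>0$, maximising over $c$ gives $B^2\le4\bar\alpha R\le4\bar\alpha(\rho^2+B)$. Thus $B\le2\bar\alpha+2(\bar\alpha^2+\bar\alpha\rho^2)^{1/2}$, which implies the claim. □

The constant four cannot be reduced. Let $\theta_*=0$, and let $M$ consist of the origin and the sphere about it of radius $(2-\delta)\sqrt n$, where $0<\delta<1$. This model is of type $(n-1,3)$, so $\bar\alpha\sim n$ as $n\to\infty$. The fit lies on the sphere with probability tending to one, and $B\sim(4-2\delta)n$.

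### 4.3 Unknown Variance and the Measure of Tubes

For a correctly specified linear model, $a$ and the residual sum of squares are independent chi-squared variates. A one-sided version of this holds for every algebraic model.

**Corollary 2:** *In the regression problem (3), let $M$ be of type $(k,q)$ with $k<n$. Put $S=\operatorname{dist}(y,M)^2$ and $a=\|\varepsilon\|^2-S$. For $-1<\lambda<\mu$,*

$$
\mathrm E\big[e^{-(\lambda a+\mu S)/2}\big]\le q\,(1+\lambda)^{-k/2}(1+\mu)^{-(n-k)/2}. \tag{14}
$$

**Proof:** We have $\lambda a+\mu S=\mu\|\varepsilon\|^2-(\mu-\lambda)a$. Substitute $\zeta=\sqrt{1+\mu}\,\varepsilon$ in the Gaussian integral. The left side of (14) becomes $(1+\mu)^{-n/2}\,\mathrm E[e^{t\,a_{M'}(\zeta)/2}]$, where $\zeta$ is standard normal, $M'=\sqrt{1+\mu}\,(M-\theta_*)$ and $t=(\mu-\lambda)/(1+\mu)$. Now apply (6). □

When the noise variance is unknown, the likelihood ratio is a function of $S/\|\varepsilon\|^2$. For $0<r<1-k/n$, choose $1+\lambda=k/\{n(1-r)\}$ and $1+\mu=(n-k)/(nr)$. Then $\lambda a+\mu S\le0$ whenever $S\le r\|\varepsilon\|^2$. Hence, whatever the variance,

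$$
\mathrm P\{S\le r\|\varepsilon\|^2\}\le q\left(\frac{n(1-r)}k\right)^{k/2}\left(\frac{nr}{n-k}\right)^{(n-k)/2}.
$$

Alternatively, let $c=n-k$ be the codimension, and choose $\lambda=0$ and $\mu=c/\delta^2$. For every centre $\theta_*$ and every $\delta>0$, Markov's inequality gives

$$
\mathrm P\{\operatorname{dist}(y,M)\le\delta\}\le q\left(\frac{e\,\delta^2}{c}\right)^{c/2}. \tag{15}
$$

For example, the $\delta$-neighbourhood of the real zero set of a non-zero polynomial of degree $q$ has standard Gaussian measure at most $\sqrt e\,q\,\delta$, in any number of variables.

For hypersurfaces, the sharp bound in the limit $\delta\to0$ is Kane's theorem on Gaussian surface area [18], whereas (15) holds at every radius and in every codimension. The bounds of [8, 9] also hold at positive radii. They concern the uniform distribution on a ball, are stated through the degrees of defining equations, and depend on the ambient dimension.

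## 5 Selection among Algebraic Regression Models

Consider a finite list of closed algebraic models in the regression problem (3). Following [2], we group them by dimension. Let $M_k$ be the union of the candidates of dimension $k\ge1$, and let $q_k$ be the sum of their degrees, so that $M_k$ is of type $(k,q_k)$. If the candidates are linear, $q_k$ is simply their number. The procedure is as follows.

1. For each dimension $k$ in the list, find a least squares fit $\hat\theta_k$ in $M_k$.
2. Compute $A_k=\bar\alpha\big(k,(k+2)^2q_k\big)$.
3. Choose $\hat k$ to minimise $\|y-\hat\theta_k\|^2+2A_k$.

The factor $(k+2)^2$ pays for the comparison between dimensions. With Theorem 1 in hand, the argument used for linear models by Birgé and Massart [19] applies.

**Theorem 3:** *In the regression problem (3), for every $n$ and every $\theta_*\in\mathbb R^n$,*

$$
\mathrm E\|\hat\theta_{\hat k}-\theta_*\|^2\le2\min_k\big\{\operatorname{dist}(\theta_*,M_k)^2+2A_k\big\}+4 .
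$$

**Proof:** Fix $k$, and let $\theta_*+g$ be a point of $M_k$ nearest to $\theta_*$. Put $h=\hat\theta_{\hat k}-\theta_*$ and $a_j=a_{(M_j-\theta_*)/2}(\varepsilon)$. The definition of $\hat k$ gives

$$
\|h\|^2-2\varepsilon'h+2A_{\hat k}\le\|g\|^2-2\varepsilon'g+2A_k,
$$

and (2) gives $2\varepsilon'h\le2a_{\hat k}+\|h\|^2/2$. Therefore

$$
\tfrac12\|h\|^2\le\|g\|^2-2\varepsilon'g+2A_k+2\sum_j(a_j-A_j)_+ . \tag{16}
$$

Let $t_j=1-j/A_j$. By (5) and (6), $\mathrm E[e^{t_j(a_j-A_j)/2}]\le(j+2)^{-2}$. By (4), $1/t_j\le1+\sqrt j/2$. Since $x_+\le2e^{tx/2}/(et)$ for $t>0$,

$$
\sum_j\mathrm E[(a_j-A_j)_+]\le\frac2e\sum_{j\ge1}\frac{1+\sqrt j/2}{(j+2)^2}\le\frac2e\left(\frac12+\frac{\sqrt2}2\right)<1 .
$$

Taking expectations in (16) completes the proof. □

### 5.1 Application: Low-Rank Tensor Regression

Suppose that $y_i=\langle X_i,T\rangle+\varepsilon_i$, with independent standard normal errors. The $X_i$ are arbitrary fixed tensors of format $p_1\times\dots\times p_D$, and the model of rank $r$ takes $T$ to be a sum of $r$ rank-one tensors. Such models are typically singular at tensors of lower rank, and they need not be closed, so that fitted factors can diverge. We fit over the closure of the set of mean vectors.

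The mean vector is a polynomial of degree $D$ in the entries of the factors, and the dimension of the model is at most

$$
k=r(p_1+\dots+p_D-D+1).
$$

By the example in Section 2.1, the model is of type $(k,D^k)$. Theorem 1 bounds the expected likelihood ratio statistic by $\kappa(D)k$. If the true rank is at most $r$, Corollary 1 bounds both the bias and the total squared error of the fitted means by $4\kappa(D)k$, which is less than $19.1k$ for tensors of order three. These bounds hold for every design and sample size, with no condition on the norms or coherence of the factors. When the rank is unknown, it can be chosen by the procedure of Theorem 3.

## 6 Conclusion

The degree of an algebraic model limits its ability to fit noise in the same way as the length of a list of linear models. For regression with sub-Gaussian noise of known scale, this is expressed by the exponential moment bound (6), whose constant is optimal. For correctly specified semialgebraic submodels of regular families, under conditions 3–5, it bounds the asymptotic bias of AIC through the multiplicity at the truth. In that setting the independent models of Schmidt and Makalic are the worst case, up to a factor in the excess bias that tends to one as the multiplicity grows. We have not determined whether they are exactly the worst case, that is, whether $\bar\alpha(k,q)$ can be replaced by $\alpha(k,q)$ in Theorem 2.
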